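# Sharp Worst-Case Limits on the Complementarity That Coarse Recommendations Can Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms often compress a detailed score into a recommendation with only a few values. We determine how much this can cost in the model of McLaughlin and Spiess, where a privately informed human takes a binary decision and responds monotonically to recommendations. Suppose that treatment effects lie in $[-1,1]$, that the human's optimal unassisted decisions beat the opposite decisions by $b>0$, and that a $K$-level score with a monotone response adds a further $g>0$. For fixed $b$ and $g$ and $K\to\infty$, the best three-valued recommendation, paired with the best monotone response, adds $(1+o(1))\,g^2/(b\log_2^2K)$ in the worst case. We prove both the guarantee and a matching impossibility result, for every feasible $b$ and $g$. We also find the exact worst-case constant for every fixed number $k$ of messages. The option to withhold a recommendation doubles the constant of binary advice, and dropping monotonicity doubles it again. The constant grows like $\ln^2k$ under monotonicity and linearly in $k$ without it.

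## 1 Introduction

Decision-makers rarely see everything that an algorithm knows. A judge may receive a flag in place of a risk estimate, and a manager may receive a suggestion to hire in place of an applicant's rank. Such summaries are easy to use. However, the algorithm has to produce them without knowing what the human has observed, and so without knowing which distinctions matter to her.

McLaughlin and Spiess (2024) propose a causal framework for designing such summaries. Their algorithm recommends for treatment, recommends against it, or withholds a recommendation. The human's response satisfies a monotonicity condition modeled on Imbens and Angrist (1994). Within this class they derive a maximin rule that learns from human mistakes and an intent-to-treat rule that learns from experiments. They note that deployed systems may show finer scores, but do not bound what the restriction to three values gives up.

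This article asks how far any improvement of their rules could go. We grant the designer full knowledge of the distribution and the most favorable monotone response. We then compare the resulting gain over the unassisted human with the gain from a $K$-level score that is subject to the same monotonicity condition. Section 2 sets up this comparison.

In Section 3, we show that coarse recommendations always retain some of the score's gain. Cutting the score into three intervals may retain only a fraction $2/(K-1)$. A rule that speaks on a sparse, scattered set of scores retains a fraction of order $1/\log^2K$, holding fixed the human's own performance and the value of the score.

In Section 4, we show that this guarantee cannot be improved, even in its leading constant. For example, there are hiring problems in which the human's accuracy tends to 76% on her own and to 100% with the score, while no three-valued recommendation with a monotone response adds more than $(11.1+o(1))/\log_2^2K$ percentage points. The same problems yield the exact worst-case value of withholding, of further levels, and of dropping monotonicity.

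Our work relates to information design with few messages. Aybas and Turkel (2026) bound the value of additional messages in general persuasion problems, with ratios that are polynomial in the number of messages. Dughmi, Kempe and Qiang (2016) obtain logarithmic bounds for welfare in bilateral trade. Bedaywi et al. (2026) study the computation of short protocols between agents with common interests. In the literature on assisted decisions, Noti and Chen (2023) show benefits of withholding advice, and Peng, Garg and Kleinberg (2025) prove an impossibility result for combining calibrated predictions. The obstacle we study is the size and ordering of the message space, and it persists when the distribution is known.

Our methods build on the analysis of the greater-than matrix. Kwapień and Pełczyński (1970) use the Hilbert matrix to obtain logarithmic gaps for triangular truncation. Related gaps appear in Charikar, Makarychev and Makarychev (2007) and Mishura (2021). The closest sharp result is by Srinivasan and Yehudayoff (2023), who show that the complex discrepancy of greater-than is asymptotic to $\pi/(2\ln K)$. In our terms, these results concern the advantage over a coin flip. Improving on an informed human is harder, and the logarithm becomes squared. Our construction combines the Hilbert kernel with one half of a distribution of Braverman and Weinstein (2016). Its analysis rests on an inequality for conjugate functions of nested sets, which we have not seen elsewhere. The case of one set goes back to Stein and Weiss (1959).

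## 2 A Model of Recommendations with Ordered Levels

### 2.1 Unassisted Decisions and Mistakes

A *problem* is a joint distribution of the algorithm's information $X$, the human's information $U$, and potential outcomes $Y(0),Y(1)$. We assume that $X$ and $U$ take finitely many values and that $\tau=Y(1)-Y(0)$ lies in $[-1,1]$. The dependence between $X$ and $U$ is unrestricted.

Our baseline is the optimal unassisted decision $\underline D=\mathbf 1[\mathbb E[\tau\mid U]>0]$. Following McLaughlin and Spiess, we call $M=Y(1-\underline D)-Y(\underline D)$ the *mistake*. The human's *margin* and the *gain* of a decision $D$ are
$$B=-\mathbb E[M]\ge0,\qquad \mathbb E[Y(D)-Y(\underline D)]=\mathbb E\big[M\,\mathbf 1[D\ne\underline D]\big].$$
When $D\neq\underline D$, we say that the human *reverses*.

**Example 1 (Hiring).** Let $Y(0)=0$, with $Y(1)=1$ for a good applicant and $Y(1)=-1$ for a bad one. The unassisted accuracy is $(1+B)/2$, and the gain is the increase in accuracy. We call these *hiring problems*.

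### 2.2 Designs and Their Gains

A *design with $k$ messages* consists of a rule $f(X)\in\{1,\dots,k\}$ and potential decisions $D_f(1),\dots,D_f(k)\in\{0,1\}$. The potential decisions are functions of $U$ and may depend on the rule. The realized decision is $D_f(f(X))$.

**Assumption 1 (Monotone response).** $D_f(1)\le\dots\le D_f(k)$.

Let $G_k$ be the largest gain of a design that satisfies Assumption 1, and let $G_k^*$ be the largest gain without it. Randomizing over designs cannot increase either quantity. For $k=3$ we label the messages $0,\varnothing,1$ and recover the model of McLaughlin and Spiess. Thus $G_3$ bounds the gain of every rule in their framework under every monotone behavior. For large $K$, the quantity $G_K$ is the gain from a score that the human compares with a private threshold.

A simple guarantee is $G_k\ge\frac{k-1}{K-1}G_K$ for $2\le k\le K$. To obtain it, keep the $k-1$ interior thresholds whose users gain the most and let everyone else decide unassisted. Cutting a given score into intervals cannot guarantee more.

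**Example 2 (Cutoffs).** Let $U$ be uniform on $\{1,\dots,K-1\}$. Given $U$, the applicant is good and $X=U+1$ with probability $g$. The applicant is bad and $X=U$ with probability $g+b$. Otherwise $X=U$ and ability is a fair coin. Then $B=b$, and reporting $X$ gains $g$. A rule that cuts $X$ into $k$ intervals helps only when a cut separates $U$ from $U+1$, so it gains at most $g(k-1)/(K-1)$.

Our asymptotic results hold the margin and the value of the score fixed.

**Assumption 2 (Informed human and valuable score).** We consider a sequence of problems indexed by $K$, along which $B\to b>0$ and $G_K\to g>0$.

Since $|M|\le1$, we necessarily have $b+2g\le1$.

## 3 Improving Decisions by Recommending Rarely

### 3.1 Three-Valued Recommendations

Take an optimal monotone design with $K$ levels. It has a score $s(X)\in\{1,\dots,K\}$ and a threshold $t(U)\in\{\frac12,\frac32,\dots,K+\frac12\}$, and it treats when $s(X)>t(U)$.

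A *random grid of order $k$* divides the real line into cells of a common width $w$, with a uniformly random offset. The width has density $1/(Lw)$ on $[1/(2k),K]$ and an atom of mass $1/L$ at $K$, where $L=1+\ln(2kK)$.

**Algorithm 1 (Scattered recommendations).** Fix $p\le\frac12$ and draw a random grid of order 2. Independently label each cell $1$ with probability $p$, $0$ with probability $p$, and $\varnothing$ otherwise. Send the label of the cell that contains $s(X)$.

The human knows the realized rule. She inspects the cell just above the one that contains her threshold if $\underline D=0$, and the cell just below it if $\underline D=1$. If that cell has the label $1-\underline D$, she complies with any recommendation she receives. In all other cases she takes $\underline D$. This response is monotone.

**Proposition 1 (Guarantee for three values).** *In every problem with $G_K>0$,*
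$$G_3\ge\frac{G_K^2}{\ell^2B+2\ell G_K},\qquad \ell=\log_2(4eK).$$

A reversal can happen in two ways. The score may lie in the cell that the human inspected, which requires one label and moves her in the same direction as the score would. Or two different cells may carry the same label by coincidence. The first event gains an amount of order $pG_K/\ell$ and the second costs $p^2B$. Balancing them gives $p$ of order $1/\log K$, so the algorithm withholds its recommendation in most cases.

### 3.2 Additional Messages

Let $c_0=0$ and define
$$c_m=\frac{m+1}{2m}\ln^2(m+1),\qquad \gamma_k=\max_{m+m'=k-1}\frac{c_m+c_{m'}}2,\qquad \gamma_k^*=(k-1)\ln^22 .$$
Here $m$ and $m'$ count the levels above and below the neutral message. The sequence $c_m$ is increasing, because both $\ln(m+1)$ and $(1+1/m)\ln(m+1)$ are.

**Theorem 1 (Guarantee).** *Under Assumption 2, for every fixed $k\ge2$,*
$$\liminf_{K\to\infty}G_k\ln^2K\ge\gamma_k\frac{g^2}{b},\qquad \liminf_{K\to\infty}G^*_k\ln^2K\ge\gamma^*_k\frac{g^2}{b}.$$

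## 4 Problems in Which No Recommendation Does Better

Our main result shows that all of these constants are optimal.

**Theorem 2 (Impossibility).** *Let $b,g>0$ with $b+2g\le1$. There is a sequence of hiring problems satisfying Assumption 2 such that, for every fixed $k\ge2$,*
$$\lim_{K\to\infty}G_k\ln^2K=\gamma_k\frac{g^2}{b},\qquad \lim_{K\to\infty}G^*_k\ln^2K=\gamma^*_k\frac{g^2}{b}.$$
*In these problems $X$ takes at most $K$ values, and the best accuracy of the algorithm alone tends to $1/2$.*

### 4.1 Construction

Fix a small $\eta>0$, let $K$ be large, and set
$$d=\lceil9\eta^{-12}\rceil,\qquad \mu=1/\eta,\qquad n=\lfloor K/2^d\rfloor,\qquad \alpha=g/\ln K .$$
The algorithm observes $X$ and the human observes $V$. Both lie in the lexicographically ordered set $\{0,1\}^d\times\{1,\dots,n\}$. We call the first coordinate the *block*. Within a block, we identify position $x$ with the interval $I_x=(1-\frac xn,1-\frac{x-1}n)$.

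Let $H$ be the signed measure on pairs $(X,V)$ that gives distinct positions $x,v$ in a common block the weight
$$2^{-d}\int_{I_x}\int_{I_v}\pi\cot\pi(t-s)\,dt\,ds,$$
and all other pairs weight zero. We also use four probability measures on pairs:

- $\Pi_{\rm diag}$ is uniform on pairs with $X=V$.
- $\Pi_{\rm block}$ is uniform on pairs in a common block.
- $\Pi_{\rm all}$ is uniform on all pairs.
- $\Pi_{\rm tree}$ draws a length uniformly from $\{0,\dots,d-1\}$ and a uniform binary string $\sigma$ of that length. It then draws $X$ and $V$ independently and uniformly from the blocks that begin with $\sigma0$ and $\sigma1$, respectively. In particular, $X<V$.

Define
$$\nu=\alpha(H-\mu\Pi_{\rm diag})-b\,\Pi_{\rm tree}-\eta\,\Pi_{\rm block}-\eta\,\Pi_{\rm all}.\tag{1}$$
For large $K$, its total variation is at most $1+3\eta$, as we check in the appendix. Give each pair the probability $|\nu|/(1+3\eta)$, with $M$ equal to the sign of $\nu$. Put the remaining probability on any one pair, with $M=\pm1$ a fair coin.

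Finally, toss another fair coin that only the human sees, so that $U=(V,\text{coin})$. On heads, set $\tau=M$. On tails, replace $X$ and $V$ by their mirror images in the order and set $\tau=-M$.

Informally, $H$ spreads the value of the score evenly over $\ln K$ scales of distance between $X$ and $V$. The measure $\Pi_{\rm tree}$ supplies the human's margin. The score avoids it entirely, but it charges a coarse rule for coincidences as if $X$ and $V$ were independent. The three small terms exclude other ways of exploiting $H$.

### 4.2 Implications for Design

| Messages $k$ | 2 | 3 | 4 | 5 | 6 | large $k$ |
|---|---|---|---|---|---|---|
| Monotone, $\gamma_k$ | 0.240 | 0.480 | 0.693 | 0.905 | 1.093 | $\sim\frac12\ln^2k$ |
| Unrestricted, $\gamma_k^*$ | 0.480 | 0.961 | 1.441 | 1.922 | 2.402 | $\sim k\ln^22$ |

*Table 1: Asymptotic worst-case gain in units of $g^2/(b\ln^2K)$.*

First, $\gamma_3=\ln^22$, so the worst-case gain of three-valued recommendations is asymptotic to $g^2/(b\log_2^2K)$. The example in the introduction takes $b=0.52$ and $g=0.24$, which matches the 76% accuracy of a rational unassisted subject in the experiment of McLaughlin and Spiess. In our problems, neither better data nor adaptive experimentation can lift a three-valued rule with a monotone response above this bound.

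Second, $\gamma_3=2\gamma_2$. The neutral message allows recommendations in both directions to be rare. With two messages, only one direction can be.

Third, $\gamma_3^*=2\gamma_3$. Monotonicity is costly even though the score itself is used monotonically. With unordered messages, the human can heed one flag and ignore the rest. With ordered messages, heeding a flag commits her to heeding all stronger ones. Three unordered messages have a better guarantee than five ordered ones. Matching $k$ unordered messages takes $2^{(1+o(1))\sqrt{2k}}$ ordered levels.

## 5 Conclusion

We have determined the asymptotic worst-case gain of a fixed number of messages over an informed human, with and without monotone responses. The impossibility result holds for every behavior in the respective class. The guarantee describes what a cooperative human and an informed designer can attain, and it does not promise an improvement over the algorithm alone. Both results measure gains against the optimal unassisted decision.

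Proposition 1 holds for every $K$, but our construction approaches its limit only for extremely large $K$. It does not determine the worst case for short scales such as deciles.

## References

Aybas, Y. C. and E. Turkel (2026). Persuasion with coarse communication. arXiv:1910.13547.

Bedaywi, M., S. Emmons, N. Haghtalab and S. Russell (2026). Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327.

Braverman, M. and O. Weinstein (2016). A discrepancy lower bound for information complexity. *Algorithmica* 76.

Charikar, M., K. Makarychev and Y. Makarychev (2007). On the advantage over random for maximum acyclic subgraph. *FOCS*.

Dughmi, S., D. Kempe and R. Qiang (2016). Persuasion with limited communication. arXiv:1606.07843.

Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

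Kwapień, S. and A. Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.

McLaughlin, B. and J. Spiess (2024). Designing algorithmic recommendations to achieve human–AI complementarity. arXiv:2405.01484, version of November 2026.

Mishura, T. (2021). Cut norm discontinuity of triangular truncation of graphons. arXiv:2110.06984.

Noti, G. and Y. Chen (2023). Learning when to advise human decision makers. *IJCAI*.

Peng, K., N. Garg and J. Kleinberg (2025). A no free lunch theorem for human–AI collaboration. *AAAI*.

Pichorides, S. (1972). On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Mathematica* 44.

Srinivasan, S. and A. Yehudayoff (2023). The discrepancy of greater-than. arXiv:2309.08703.

Stein, E. M. and G. Weiss (1959). An extension of a theorem of Marcinkiewicz and some of its applications. *Journal of Mathematics and Mechanics* 8.

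# Appendix

## A Proofs

### A.1 The Guarantees

Let $\Delta=s(X)-t(U)$ if $\underline D=0$, and $\Delta=t(U)-s(X)$ otherwise. Then $\frac12\le|\Delta|\le K$ and $G_K=\mathbb E[M\mathbf 1[\Delta>0]]$. Let $N$ be the difference between the indices of the grid cells containing $s(X)$ and $t(U)$, with the same sign convention.

Fix $(X,U)$. Given the width, $\mathbb P(N=i\mid w)=(1-|\Delta/w-i|)_+$. Hence
$$\sum_{i=1}^m(m+1-i)\,\mathbb P(N=i\mid w)=\lambda(\Delta/w),\qquad \lambda(z)=\min(mz,\,m+1-z)_+ .$$
Suppose that the grid has order $k\ge m+1$. Then $\lambda(\Delta/w)=0$ for $w<1/(2k)$. Also $\int_K^\infty\lambda(\Delta/w)\,dw/w=\lambda(\Delta/K)$, so the atom at $K$ accounts for all larger widths. Since $\int_0^\infty\lambda(z)\,dz/z=(m+1)\ln(m+1)$, we obtain
$$\sum_{i=1}^m(m+1-i)\,\mathbb P(N=i\mid X,U)=\frac{(m+1)\ln(m+1)}L\,\mathbf 1[\Delta>0].\tag{2}$$

**Proof of Proposition 1.** For $m=1$ and a grid of order 2, equation (2) reads $\mathbb P(N=1\mid X,U)=(2/\ell)\mathbf 1[\Delta>0]$. Under Algorithm 1, the human reverses exactly when the inspected cell and the cell of the score both have the label $1-\underline D$. This has probability $p$ if $N=1$ and $p^2$ otherwise. The expected gain is therefore
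$$p(1-p)\frac{2G_K}\ell-p^2B.\tag{3}$$
At $p=G_K/(2G_K+\ell B)\le\frac12$, this equals the claimed bound. Some realization of the grid and labels does at least as well. ∎

**Proof of Theorem 1.** *Unrestricted responses.* Use a grid of order 2. Independently give each cell one of $k-1$ flags, each with probability $p$, or else the neutral message. The algorithm sends the label of the score's cell. The human reverses when she receives a flag equal to the flag of her inspected cell. The expected gain is $k-1$ times (3). The optimal $p$ tends to zero, so it is feasible for large $K$. This gives the constant $\gamma_k^*$.

*Monotone responses.* Fix $m+m'=k-1$ and use a grid of order $k$. Mark cells independently with probability $p=G_K\ln(m+1)/(mBL)=O(1/L)$. If $m=0$, mark none.

The *up-level* of $X$ is the largest $i\in\{1,\dots,m\}$ such that the cell $i$ steps below that of $s(X)$ is marked. It is $0$ if there is no such $i$. The *bar* of a human with $\underline D=0$ is the smallest $j\in\{0,\dots,m-1\}$ such that the cell $j$ steps below that of $t(U)$ is marked. It is $m$ if there is no such $j$. Define down-levels, and bars for $\underline D=1$, symmetrically with $m'$ and independent marks.

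The algorithm sends the up-level if the down-level is zero, minus the down-level if the up-level is zero, and $0$ if both are positive. This uses the $k$ messages $-m',\dots,m$. A human with $\underline D=0$ reverses when the message exceeds her bar. A human with $\underline D=1$ reverses when minus the message exceeds her bar. Both responses are monotone.

Fix the grid and $(X,U)$ with $\underline D=0$. The up-level exceeds the bar exactly when, for some $0\le j<i\le m$, the cells $i$ steps below the score and $j$ steps below the threshold are both marked. The indices of these two cells differ by $N-(i-j)$. There are two cases.

- If $1\le N\le m$, the two cells coincide for $m+1-N$ pairs $(i,j)$, and each such pair gives a different cell. The probability is $(m+1-N)p+O(p^2)$.
- Otherwise, $N-(i-j)$ has the same nonzero sign for all pairs. The pairs then give $m(m+1)/2$ distinct sets of two cells. The probability is $m(m+1)p^2/2+O(p^3)$.

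Requiring a zero down-level multiplies these probabilities by $1-O(1/L)$. By (2), the first case has probability $O(1/L)$ over the grid, and
$$\mathbb P(\text{reverse}\mid X,U)=\frac{p(m+1)\ln(m+1)}L\mathbf 1[\Delta>0]+\frac{m(m+1)}2p^2+O(L^{-3})\tag{4}$$
uniformly in $(X,U)$. The same formula with $m'$ holds when $\underline D=1$.

Now let a fair coin decide which direction receives $m$ levels and which receives $m'$. Every $(X,U)$ then faces the average of the two formulas. Multiplying the right side of (4) by $M$ and taking expectations gives
$$\frac{p(m+1)\ln(m+1)}LG_K-\frac{m(m+1)}2p^2B+O(L^{-3})=c_m\frac{G_K^2}{BL^2}+O(L^{-3}).$$
We average this with the expression for $m'$ and choose the best split. Since $L\sim\ln K$, the claim follows. ∎

### A.2 An Inequality for Nested Sets

For a measurable set $S\subseteq\mathbb R/\mathbb Z$, let
$$h_S(t)=\mathrm{p.v.}\int_S\pi\cot\pi(t-s)\,ds .$$
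We use two classical facts about conjugate functions. First, $\pi\mathbf 1_S+\mathrm ih_S$ is the boundary value, almost everywhere and in $L^2$, of an analytic function on the unit disc. Its real part is the Poisson integral of $\pi\mathbf 1_S$, and its value at the origin is $\pi|S|$. Second, the theorem of M. Riesz gives $\|h_S\|_4\le C|S|^{1/4}$ for an absolute constant $C$. Hölder's inequality and the identity $\int_Th_S=-\int_Sh_T$ then give
$$\Big|\int_Th_S\Big|\le C\min\big(|S|^{1/4}|T|^{3/4},\,|S|^{3/4}|T|^{1/4}\big).\tag{5}$$

For $\mu\ge0$, $y\in\mathbb R^m$ and $S_1\subseteq\dots\subseteq S_m$, define
$$W(S_1,\dots,S_m;y)=\int_0^1\max\Big\{0,\ \max_j\big(h_{S_j}-\mu\mathbf 1_{S_j}+y_j\big)\Big\}\,dt .$$
Let $\Psi(p;y)$ be its value for the arcs $S_j=(0,p_j)$. For these arcs, $h_{S_j}(t)=\ln|\sin\pi t/\sin\pi(t-p_j)|$.

**Lemma 1 (Arcs are extremal).** *We have $W(S_1,\dots,S_m;y)\le\Psi(|S_1|,\dots,|S_m|;y)$. Moreover, $\Psi(\cdot\,;y)$ is concave on $\{0\le p_1\le\dots\le p_m\le1\}$.*

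**Proof.** We use the method of superharmonic majorants, as in Pichorides (1972), in several complex variables.

*Step 1: Reduction.* Write $z_j=\theta_j+\mathrm iy_j$ and fix $z_0=0$. For $\psi\in[0,\pi)$, viewed as a circle, set
$$u_j(\psi)=y_j-\ln|2\sin(\psi-\theta_j)|-\mu\mathbf 1[\psi<\theta_j],\qquad \Phi(z)=\frac1\pi\int_0^\pi\max_{0\le j\le m}u_j\,d\psi .$$
Let $\Omega=\{z\in\mathbb C^m:0<\theta_1<\dots<\theta_m<\pi\}$. The function $\Phi$ is continuous on $\overline\Omega$ and grows at most linearly in $y$. Since $\ln|2\sin\psi|$ has mean zero, subtracting $u_0$ shows that $\Phi(z)=\Psi(\theta/\pi;y)$. If every $\theta_j$ is $0$ or $\pi$, then $\Phi(z)=\max_{0\le j\le m}(y_j-\mu\theta_j/\pi)$.

We claim that $\Phi$ is plurisuperharmonic on $\Omega$. This means that $\zeta\mapsto\Phi(z+\zeta\xi)$ has nonpositive Laplacian in $\zeta\in\mathbb C$ for every $\xi\in\mathbb C^m$.

The claim implies the lemma as follows. By continuity, we may assume $0<|S_1|<\dots<|S_m|<1$. Let $F_j$ be analytic with boundary values $\pi\mathbf 1_{S_j}+\mathrm i(h_{S_j}+y_j)$. By nestedness, $F$ maps the disc into $\Omega$, so $\Phi\circ F$ is superharmonic. Its mean over a circle of radius $r$ is therefore at most $\Phi(F(0))=\Psi(|S_1|,\dots,|S_m|;y)$. This mean tends to $W$ as $r\to1$.

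For real $\xi$, the claim says that the second derivatives of $\Phi$ along $\xi$ in $\theta$ and in $y$ have a nonpositive sum, in the sense of distributions. As $\Phi$ is convex in $y$, it is concave in $\theta$. It remains to prove the claim.

*Step 2: Regularity.* Put $a_j=\cot(\psi-\theta_j)$. On each of the two arcs between $\theta_i$ and $\theta_j$, the difference $u_i-u_j$ is smooth with derivative $a_j-a_i\ne0$. It tends to $+\infty$ at $\theta_i$ and to $-\infty$ at $\theta_j$. It thus has exactly two zeros, which are simple and depend smoothly on $z$.

Let $E_j$ be the set on which $u_j$ is largest. Locally in $z$, it contains a fixed neighborhood of $\theta_j$. Write the integral of $u_j$ over this neighborhood as $\int_0^\pi u_j=\pi y_j-\mu\theta_j$ minus the integral over its complement. We may then differentiate under the integral sign, which gives
$$\pi\nabla\Phi=\sum_j\Big[\nabla(\pi y_j-\mu\theta_j)-\int_{E_j^c}\nabla u_j\,d\psi\Big].\tag{6}$$
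The integrands are smooth and locally bounded. Each $E_j$ is an intersection of arcs with smoothly moving endpoints. Hence $\nabla\Phi$ is locally Lipschitz, and it suffices to check the sign of the Laplacian at almost every $z$.

We may therefore assume that no three of the $u_j$ tie at any $\psi$. Indeed, given $\theta$, $y_i$ and $y_j$, a tie with a third function $u_l$ occurs for at most two values of $y_l$. The points at which the maximizer switches then move smoothly with $z$.

*Step 3: The Laplacian.* Take gradients in $\zeta$, and put $\xi_0=0$. We have $du_j=\operatorname{Re}[(a_j-\mathrm i)\xi_j\,d\zeta]$. The Laplacian of $u_j$ is $(1+a_j^2)|\xi_j|^2=-|\xi_j|^2\partial_\psi a_j$. Consequently, the divergence of (6) is a sum of terms located at the switches.

Consider a switch from $i$ to $j$ as $\psi$ increases. Integrating the Laplacians of the integrands contributes $a_j|\xi_j|^2-a_i|\xi_i|^2$ at this switch. Its position has gradient $\nabla(u_i-u_j)/(a_i-a_j)$, so its motion contributes $|\nabla(u_i-u_j)|^2/(a_i-a_j)$. The total is
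$$\begin{aligned}Q_{ij}&=\frac{|(a_i-\mathrm i)\xi_i-(a_j-\mathrm i)\xi_j|^2}{a_i-a_j}+a_j|\xi_j|^2-a_i|\xi_i|^2\\&=-\cot(\theta_j-\theta_i)\,|\xi_i-\xi_j|^2+2\operatorname{Im}(\xi_i\bar\xi_j),\end{aligned}$$
where we used $(1+a_ia_j)/(a_i-a_j)=\cot(\theta_i-\theta_j)$. The last expression does not depend on $\psi$. We use it to define $Q_{ij}$ for all $i\ne j$, so that $Q_{ji}=-Q_{ij}$. We must show that the sum over all switches is nonpositive.

*Step 4: Triangles.* Let $\theta_i,\theta_j,\theta_l$ be in positive cyclic order, with successive gaps $\beta_1,\beta_2,\beta_3$ that sum to $\pi$. The sum $Q_{ij}+Q_{jl}+Q_{li}$ is unchanged when the same constant is added to $\xi_i,\xi_j,\xi_l$. Taking $\xi_j=0$, it equals
$$-\frac{\sin\beta_2}{\sin\beta_1\sin\beta_3}|\xi_i|^2-\frac{\sin\beta_1}{\sin\beta_2\sin\beta_3}|\xi_l|^2+2\operatorname{Re}\big[(\cot\beta_3-\mathrm i)\xi_l\bar\xi_i\big].$$
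Since $|\cot\beta_3-\mathrm i|=1/\sin\beta_3$, this is nonpositive by the inequality of arithmetic and geometric means. (This is the classical Neuberg–Pedoe inequality.)

Now take distinct labels $j_1,\dots,j_r$ whose angles are in positive cyclic order. By antisymmetry, the sum of $Q$ around this cycle is the sum over the triangles $(j_1,j_e,j_{e+1})$ with $2\le e<r$. It is therefore nonpositive.

*Step 5: Cycles.* The switches form a closed walk on the labels. Splitting it repeatedly at repeated labels decomposes it into simple cycles, each of which has its switches in cyclic order on the circle.

Consider one such cycle. Its switches cut the circle into arcs with distinct labels. Points just inside either end of the arc labeled $j$ belong to $E_j$. If $\theta_j$ lay in the arc labeled $i\neq j$, four points around the circle would belong to $E_i,E_j,E_i,E_j$ in that order. This is impossible, because $u_i-u_j$ changes sign only twice. Hence each $\theta_j$ lies in its own arc, the angles are in positive cyclic order, and Step 4 applies. ∎

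**Lemma 2 (Value of nested sets).** *Let $\omega$ be a random index with finitely many values. For each $\omega$, let $S_1(\omega)\subseteq\dots\subseteq S_m(\omega)$, and let $T_1(\omega),\dots,T_m(\omega)$ be disjoint. Put $\bar p_j=\mathbb E|S_j|$ and $\bar q_j=\mathbb E|T_j|$. Then, for every $\varepsilon>0$,*
$$\mathbb E\sum_j\int_{T_j}(h_{S_j}-\mu\mathbf 1_{S_j})-\frac1\varepsilon\sum_j\bar p_j\bar q_j\le\varepsilon\,(c_m+me^{-\mu}).$$

**Proof.** Set $y=-\bar p/\varepsilon$. The left side is at most $\mathbb E\,W(S_1,\dots,S_m;y)$. By Lemma 1 and Jensen's inequality, this is at most $\Psi(\bar p;y)$.

Since $\sin(\pi x)/x$ decreases on $(0,1)$, we have $h_{(0,p)}(t)\le\ln(t/|t-p|)$ for $p/2\le t<1$. Also $h_{(0,p)}(t)\le0$ for $t<p/2$. The positive part of the $j$th term, integrated over $t<\bar p_j$, is thus at most
$$\int_0^{\bar p_j}\Big(\ln\frac{\bar p_j}{\bar p_j-t}-\mu-\frac{\bar p_j}\varepsilon\Big)_+dt=\bar p_je^{-\mu-\bar p_j/\varepsilon}\le\varepsilon e^{-\mu}.$$
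After rescaling by $\varepsilon$, it remains to show that, for all $p_1,\dots,p_m\ge0$,
$$\int_0^\infty\max\Big\{0,\max_{j:\,p_j<t}v(p_j,t)\Big\}\,dt\le c_m,\qquad v(p,t)=\ln\frac t{t-p}-p.\tag{7}$$

The function $v$ is convex in $p$ and vanishes at $p=0$. A positive maximum is therefore attained by the largest $p_j$ below $t$. Since $v$ also decreases in $t$, the integral in (7) is a sum over at most $m$ non-overlapping intervals $[p,p+q]$ of
$$J(p,q)=\int_p^{p+q}v(p,t)\,dt=\phi(p+q)-\phi(p)-\phi(q),\qquad \phi(x)=x\ln x-\frac{x^2}2 .$$

We maximize this sum over all such families of intervals. The function $J$ is symmetric, and $\sup_qJ(p,q)=-p\ln(1-e^{-p})$ tends to zero as $p\to0$ or $p\to\infty$. Hence $\{J\ge\delta\}$ is a compact subset of $(0,\infty)^2$ for each $\delta>0$. Taking a maximizing sequence and discarding the terms whose limits are not positive shows that the maximum is attained with all $p,q>0$.

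In an optimal family, consider a maximal run of $r$ adjacent intervals. Let it start at $q_0$, have lengths $q_1,\dots,q_r$, and end at $P=q_0+\dots+q_r$. It contributes $\phi(P)-\sum_{i=0}^r\phi(q_i)$. Each $q_i$ can be perturbed in both directions, so $\phi'(q_i)=\phi'(P)$.

The derivative $\phi'(x)=\ln x+1-x$ strictly increases up to $1$ and strictly decreases afterwards. Since $q_i<P$, all $q_i$ equal one value $q$ with $q<1<P$. Every run thus contains the point $1$, so there is only one run. Solving $\phi'(q)=\phi'((r+1)q)$ gives $q=\ln(r+1)/r$. The run contributes $c_r\le c_m$, which proves (7). ∎

### A.3 The Impossibility Result

**Proof of Theorem 2.** Fix $\eta$ and $k\le1/\eta$, and let $K\to\infty$.

*Step 1: Margin and score.* For $\delta\in(0,1)$, consider the set of $s$ such that $s$ and $s+\delta$ lie in different intervals $I_x$. Its measure is at most $n\delta$, and it equals $1-\delta$ when $\delta\ge1/n$. Integrating $\pi\cot\pi\delta$ and its absolute value against this weight gives
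$$H(X>V)=\ln n+O(1),\qquad \|H\|_1=2\ln n+O(1).$$
Hence $\|\nu\|_1\le2g+b+2\eta+o(1)\le1+3\eta$, and the problem is well defined.

Every row and column of $H$ sums to zero, so every column of $\nu$ has a negative sum. It follows that $\underline D=0$ on heads, that $\underline D=1$ on tails, and that $M$ is the mistake. The margin is $B=(b+2\eta+o(1))/(1+3\eta)$.

Suppose that the algorithm reports $X$, and that the human decides $\mathbf 1[X>V]$ on heads and $\mathbf 1[X\ge V]$ on tails. This design is monotone and gains $\nu(X>V)/(1+3\eta)$. No design gains more than the positive mass of $\nu$, which is at most $\alpha\|H\|_1/2$. Therefore
$$\frac{g-\eta-o(1)}{1+3\eta}\le G_K\le g+o(1).$$

Only $\Pi_{\rm tree}$ has non-constant row sums in (1). Its $X$-marginal has density $2z/d$ relative to the uniform distribution, where $z$ counts the zeros in the block. Mirroring replaces $z$ by $d-z$. With $z$ binomial, we get $\mathbb E\,|\mathbb E[\tau\mid X]|\le b\,\mathbb E|2z-d|/d\le d^{-1/2}$. This bounds the advantage of the algorithm alone over a coin flip.

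*Step 2: Frequent messages gain almost nothing.* Let $S$ be a set of values of $X$ and $T$ a set of values of $V$. Let $S(\omega),T(\omega)\subseteq\mathbb R/\mathbb Z$ be their parts in a uniformly random block $\omega$, with measures $p(\omega)$ and $q(\omega)$. Since $\int_Ih_I=0$ for every interval $I$,
$$(H-\mu\Pi_{\rm diag})(S\times T)=\mathbb E\int_{T(\omega)}\big(h_{S(\omega)}-\mu\mathbf 1_{S(\omega)}\big).$$
If the density $\mathbb Ep$ of $S$ is at least $1/k$, then (5), Jensen's inequality and the term $\Pi_{\rm all}$ give
$$\nu(S\times T)\le C\alpha(\mathbb Eq)^{3/4}-\frac\eta k\,\mathbb Eq\le O_{\eta,k}(\alpha^4).\tag{8}$$

*Step 3: The tree measure.* For a binary string $\sigma$, let $p(\sigma)$ and $q(\sigma)$ be the averages of $p$ and $q$ over the blocks that begin with $\sigma$. Draw $\sigma$ as in the definition of $\Pi_{\rm tree}$, so that $\Pi_{\rm tree}(S\times T)=\mathbb E[p(\sigma0)q(\sigma1)]$. Orthogonality of martingale differences gives
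$$\mathbb E(p(\sigma0)-p(\sigma))^2\le\|p\|_2^2/d,\qquad \mathbb E(q(\sigma1)-q(\sigma))^2\le\|q\|_2^2/d .$$
Expanding the product and applying the Cauchy–Schwarz inequality yields
$$\Pi_{\rm tree}(S\times T)\ge\mathbb E[p(\sigma)q(\sigma)]-3\|p\|_2\|q\|_2/\sqrt d.\tag{9}$$

*Step 4: Nested sets.* Let $m\le k$, let $S_1\subseteq\dots\subseteq S_m$, and let $T_1,\dots,T_m$ be disjoint. We show that
$$\sum_j\nu(S_j\times T_j)\le\alpha^2\Big(\frac{c_m+me^{-1/\eta}}b+\frac{mC^2\eta}4\Big).\tag{10}$$

Call $(\omega,j)$ *balanced* if $p_j(\omega)$ and $q_j(\omega)$ are positive and their ratio lies in $[\eta^4,\eta^{-4}]$. For an unbalanced pair, (5) gives
$$\alpha\int_{T_j(\omega)}\big(h_{S_j(\omega)}-\mu\mathbf 1_{S_j(\omega)}\big)-\eta p_jq_j\le C\alpha\eta\sqrt{p_jq_j}-\eta p_jq_j\le\frac{C^2\eta\alpha^2}4 .$$
For each unbalanced pair, replace $T_j(\omega)$ by the empty set. Also replace $S_j(\omega)$ by $S_i(\omega)$, where $i<j$ is the largest index with $(\omega,i)$ balanced, or by the empty set if there is none.

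The sets $S_j$ remain nested, and balanced pairs are unchanged. All sets shrink, so the penalties from $\Pi_{\rm tree}$ and $\Pi_{\rm all}$ can only fall. The left side of (10) therefore decreases by at most $mC^2\eta\alpha^2/4$.

For the modified sets, let $Z=\mathbb E\sum_jp_jq_j=\sum_j\Pi_{\rm block}(S_j\times T_j)$. In every block, both $p_j^2$ and $q_j^2$ are at most $\eta^{-4}\sum_ip_iq_i$. Hence $\|p_j\|_2\|q_j\|_2\le\eta^{-4}Z$. The error terms in (9), summed over $j$ and multiplied by $b$, are at most $3m\eta^{-4}Z/\sqrt d\le\eta Z$. The penalty from $\Pi_{\rm block}$ absorbs them. The modified sum is thus at most the expectation over $\sigma$ of
$$\alpha\,\mathbb E\Big[\sum_j\int_{T_j(\omega)}\big(h_{S_j(\omega)}-\mu\mathbf 1_{S_j(\omega)}\big)\,\Big|\,\omega\text{ begins with }\sigma\Big]-b\sum_jp_j(\sigma)q_j(\sigma).$$
By Lemma 2 with $\varepsilon=\alpha/b$, this is at most $\alpha^2(c_m+me^{-\mu})/b$ for each $\sigma$. This proves (10).

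*Step 5: Designs.* In a monotone design, the human hires when $f(X)>j$, where $j\in\{0,\dots,k\}$ depends on $U$. She reverses on $\{f>j\}$ after heads and on $\{f\le j\}$ after tails. Group her types by $j$ and undo the mirroring on tails. The gain is then $1/(2(1+3\eta))$ times the total of two sums of the form (10).

By (8), we may discard all terms whose set $S$ has density at least $1/2$, at a cost of $O_{\eta,k}(\alpha^4)$. Nothing remains for $j\in\{0,k\}$. For every other $j$, at most one of the complementary sets $\{f>j\}$ and $\{f\le j\}$ remains. The two sums therefore have $m$ and $m'$ terms with $m+m'\le k-1$. By (10),
$$G_k\le\big(\gamma_k+O_k(\eta)+o(1)\big)\,\alpha^2/b .$$

In an unrestricted design, each message contributes one rectangle on heads and one on tails. Some message has density at least $1/k$ and is covered by (8). Applying (10) with $m=1$ to each of the other $2(k-1)$ rectangles gives
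$$G^*_k\le\big((k-1)c_1+O_k(\eta)+o(1)\big)\,\alpha^2/b,\qquad (k-1)c_1=\gamma_k^* .$$

Finally, let $\eta=\eta(K)$ tend to zero so slowly that all the $o(1)$ terms above, for all $k\le1/\eta$, are at most $\eta$. By Step 1, the resulting sequence satisfies Assumption 2, and the accuracy of the algorithm alone tends to $1/2$. Since $\alpha=g/\ln K$, the last two displays bound the limits from above. Theorem 1 bounds them from below. ∎
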